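# Locally private online change point detection in a fixed panel: optimal rates with and without interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

A panel of independent and identically distributed users is followed over $T$ time points. Each user holds a binary status, and one local differential privacy budget $\alpha\le1$ must cover everything she ever sends. Suppose first that each status switches on at most once. We want an alarm, with probability $1-\beta$, by the time a proportion $\kappa$ of the population has switched, and a false alarm with probability at most $\gamma$ while that proportion is zero. For $\beta,\gamma\le1/20$, we show that the number of users needed is of order
$$\frac{\log^2(T)\log(1/\beta)+\log(1/\gamma)}{\alpha^2\kappa^2}\ \text{ with interaction,}\qquad \frac{\log^2(T)\log\{T/(\beta\gamma)\}}{\alpha^2\kappa^2}\ \text{ without.}$$
Interaction therefore beats the binary tree mechanism and every other non-interactive method. When each status switches at most $k$ times, we also determine the number of users needed to track the population mean online to accuracy $\kappa\le1/6$, with and without interaction. This closes the logarithmic gaps in locally private longitudinal frequency estimation for $\alpha\le1$. All bounds match up to absolute constants, and the interactive lower bounds allow each user to be questioned repeatedly and adaptively.

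## 1 Introduction

Online change point detection asks for an alarm soon after the law of a data stream changes, and for silence beforehand. Berrett and Yu (2021) introduced local differential privacy (LDP) to this problem. In their model each time point brings a new, independent individual. They found the optimal delay for nonparametric regression up to logarithmic factors, and attained it without interaction. They left temporal dependence open, observing that releases from strongly dependent data would disclose more and more over time.

A common source of strong dependence is that the same people are observed repeatedly, as in device telemetry or the surveillance of a cohort. Privacy can then be guaranteed under any temporal dependence by making one budget cover a person's whole history. The population becomes a finite resource, which a monitor may exhaust before anything has happened. This raises two questions:

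- how many users are needed to keep watch for $T$ time points;
- and whether feedback from the statistician reduces that number.

User $i\in\{1,\dots,n\}$ holds a path $Y_i=(Y_{i,1},\dots,Y_{i,T})\in\{0,1\}^T$, with $Y_{i,0}=0$. The paths are independent, share an unknown law, and switch value at most $k$ times. Write $m_t=\mathbb E(Y_{i,t})$.

When $k=1$, a path is described by its switching time $\tau_i\in\{1,\dots,T,\infty\}$, such as a time of infection or failure. Let
$$\Delta=\max\{t\le T:m_t=0\},\qquad t_\kappa=\min\{t\le T:m_t\ge\kappa\},$$
with $\min\emptyset=\infty$. We seek a stopping time with $\Delta<\hat t\le t_\kappa$. The change may spread at any speed, so the delay is measured by the proportion $\kappa$ affected.

A *mechanism* produces a public transcript, which starts with a random seed. At each time $t$, finitely many messages are appended. The transcript so far determines who speaks next. Her message may depend on that transcript, on her private randomness and on her path up to time $t$. Seeds and messages are discrete.

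The mechanism is $\alpha$-LDP if the complete transcript $Z$ satisfies
$$\mathbb P(Z\in A\mid y_1,\dots,y_n)\le e^\alpha\,\mathbb P(Z\in A\mid y_1',\dots,y_n') \tag{1}$$
for every $A$ and every two collections of admissible paths that differ in one user. This is the fully interactive model. A mechanism is *non-interactive* if what each user sends, and when, depends only on the seed, her own randomness and her own path.

### 1.1 Summary of contributions and related literature

Firstly, we determine the panel size needed for detection when $k=1$ (Theorems 1 and 2). For fixed $\kappa,\beta,\gamma$, it is of order $\log^2(T)/\alpha^2$ with interaction and $\log^3(T)/\alpha^2$ without. Equivalently, a large panel lasts for $\exp\{\Theta((n\alpha^2)^{1/2})\}$ time points in the first case and $\exp\{\Theta((n\alpha^2)^{1/3})\}$ in the second.

For comparison, order $\log T$ users suffice with a trusted curator; see Dwork et al. (2010), and Cohen et al. (2024) for lower bounds on threshold monitoring. Order $\log T$ users also suffice to find a median under interactive LDP when all data are available at the outset (Aamand et al., 2025).

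Secondly, we determine the panel size needed to track $m_t$ for every $k$ (Theorems 5 and 6). Erlingsson et al. (2019) posed this problem, for sample proportions, and adapted the binary tree mechanism of Dwork et al. (2010) and Chan et al. (2011) to it. The best upper bound we know of is $k\log^2(T)\log(T/\beta)/(\alpha\kappa)^2$, due to Ohrimenko et al. (2022). They compare it with the lower bound $k\log(T/k)/(\alpha\kappa)^2$ of Zhou et al. (2022). For $k=1$ and non-interactive mechanisms, Edmonds et al. (2020) give a lower bound of order $\log^2T$.

In the central model the tree mechanism was recently shown to be optimal for continual counting (Bairaktari et al., 2026; Harrison and Leeman, 2026). We find that in the local model a truncated tree is optimal among non-interactive mechanisms. It is optimal among all mechanisms exactly when $\log T=O(\log\{k/(\kappa\beta)\})$.

The main new ingredients are a cascade of tests started at random time scales, and a lower bound that applies Hilbert's inequality to the increments of each user's likelihood ratio. Several other ideas are borrowed:

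- Updating an estimate only after a private trigger appears in Dwork et al. (2015) in the central model. It appears in Joseph et al. (2018) for users who can estimate a common mean from their own data.
- The product structure of interactive transcripts is used by Duchi and Rogers (2019) and Joseph et al. (2019).
- Harmonic weights are the classical witness for the norm of triangular truncation (Kwapień and Pełczyński, 1970).
- Placing a change in a window with few false alarms follows Lai (1998).

## 2 Methodology

Intervals are sets of integers. A *dyadic interval of level $l$* is $(c,c+2^l]$, where $c$ is a multiple of $2^l$. The corresponding *cell* is $(c,c+2^l)$, and $c$ is its left end.

**The privacy mechanism.** Fix a bias $a\in(0,1/3]$ and let $k=1$. The statistician may ask a group $G$ of users about an interval $I$ that has ended. Each member returns a random sign. Its mean is $a$ if $\tau_i\in I$, in which case we call the answer *biased*, and zero otherwise. The sum of the answers divided by $a|G|$ is denoted $\hat\mu_G(I)$. It estimates
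$$\mu(I)=n^{-1}\#\{i:\tau_i\in I\}.$$
The intervals put to any one user will be disjoint, so she gives at most one biased answer.

The non-interactive benchmark is a truncated form of the estimator of Erlingsson et al. (2019) and Ohrimenko et al. (2022).

**Definition 1 (Tree estimator).** Consider paths of length $N\ge k$ and let $D=1+\lceil\log_2(N/k)\rceil$. Each user independently receives a public level, uniform on $\{0,\dots,D-1\}$.

At a level $l<D-1$, her *values* are the increments of her path over the dyadic intervals of level $l$. At level $D-1$, they are her statuses at the multiples of $2^{D-1}$. At most $k$ values are non-zero. She holds private signs $b_1,\dots,b_k$, each with mean $a$. She reports her $p$-th non-zero value multiplied by $b_p$, and reports an independent fair sign for each zero value.

The binary expansion of $t$ writes $Y_{i,t}$ as a sum of at most one value from each level. Let $A_{i,t}$ be user $i$'s report of the term at her level, or zero if there is no such term. Set $\hat m_t=D(an)^{-1}\sum_iA_{i,t}$.

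**The change point detection method.** The tree pays three factors of $\log T$: for dividing the users among levels, for adding up the levels, and for a union bound over time. We avoid the third. We guess a time scale and test at that scale with low confidence. Each success permits a look at a longer window, which holds more switches and so can be tested with higher confidence by fewer users.

Let $J=16^R$, where $R\ge1$ is the least integer with $2^J>T$. Thus $J\asymp\log(2T)$. Put
$$\eta=\frac{\kappa}{32J},\qquad \eta_q=16^q\eta\quad(0\le q\le R).$$

**Definition 2 (Cascade).** A cascade with *order* $r\in\{0,\dots,R\}$ and *base* $j\in\{0,\dots,J-1\}$ is a chain of stages: a screen, followed by gates $r,r+1,\dots,R$. Each stage works in cells of one level and starts afresh in each cell. Its *marker* is its latest firing time in the current cell, or the left end of the cell if it has not fired there.

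1. The screen works in cells of level $j+2^r$. It has one group for each level $l\in\{j,\dots,j+2^r-1\}$, which is asked about every dyadic interval of level $l$. Let $s$ be a multiple of $2^j$ in a cell with left end $c$. The binary expansion splits $(c,s]$ into at most $2^r$ of these intervals. Let $F(s)$ be the sum of their estimates, and $F(c)=0$. The screen fires at $s$ if $F(s)-F(\text{marker})\ge\eta_r$.

2. Gate $q$ has one group. It works in cells of level $j+2^r$ if $q=r$, and of level $j+16^q$ if $q>r$. It acts only at *triggers*, which are the firing times of the preceding stage. At a trigger $s$ it asks about $(s',s]$, where $s'$ is the previous trigger in its current cell, or the left end if there is none. It then adds the estimates obtained after its marker, keeping only the latest 48 if there are more. It fires if the sum is at least $\eta_q$.

The cascade *signals* when gate $R$ fires.

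> **Algorithm 1 (Cascades at random time scales).**
>
> INPUT: $T,\kappa,a$ and a large absolute constant $C_1$.
>
> 1. For each $r=0,\dots,R$, create $8^r$ cascades of order $r$. Draw their bases independently and uniformly from the multiples of $2^r$ in $[0,J)$.
> 2. Draw disjoint groups uniformly at random, independently of the bases. Each screen group of order $r$ has $\lceil C_18^r/(a\eta_r)^2\rceil$ users. Each gate $q$ has $\lceil C_116^q/(a\eta_q)^2\rceil$ users.
> 3. Run all the cascades.
>
> OUTPUT: the first time at which a cascade signals.

The full detector runs $O(\log(1/\beta))$ copies of Algorithm 1 on one half of the panel. It checks the first signal with a single question to the other half.

## 3 Theory

### 3.1 Assumptions

**Assumption 1 (Setup).** The paths are independent and identically distributed, and switch at most $k$ times, where $T\ge2$ and $1\le k\le T$. Moreover $\alpha,\kappa\in(0,1]$ and $\beta,\gamma\in(0,1/20]$.

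Nothing further is assumed about dependence along a path. Unless stated otherwise, $c,C>0$ denote absolute constants, which may change between appearances.

For $k=1$, a *detector* is an $\alpha$-LDP mechanism with a stopping time $\hat t$ such that, for every law,
$$\mathbb P(\hat t\le\Delta)\le\gamma,\qquad \mathbb P(\hat t\le t_\kappa)\ge1-\beta.$$
For general $k$, a *tracker* is an $\alpha$-LDP mechanism that outputs $\hat m_t$ at time $t$ such that, for every law,
$$\mathbb P\Big(\max_{t\le T}|\hat m_t-m_t|\le\kappa\Big)\ge1-\beta.$$

### 3.2 Optimal online detection

Define
$$n_{\rm int}=\frac{\log^2(T)\log(1/\beta)+\log(1/\gamma)}{\alpha^2\kappa^2},\qquad n_{\rm non}=\frac{\log^2(T)\log\{T/(\beta\gamma)\}}{\alpha^2\kappa^2}.$$

**Theorem 1.** Under Assumption 1 with $k=1$, a detector exists if $n\ge Cn_{\rm int}$. A non-interactive detector exists if $n\ge Cn_{\rm non}$.

To see why Algorithm 1 works, split $(0,t_\kappa]$ into at most $J$ dyadic intervals, one for each level. Most of the mass lies at levels from which the accumulated mass grows at least linearly towards coarser levels. With constant probability, some cascade starts at a suitable place among these levels. Its gate $q$ must withstand a union bound over $\exp\{O(16^q)\}$ intervals, but it sees mass of order $16^q\eta$. It therefore needs only order $16^{-q}(a\eta)^{-2}$ users, and these numbers are summable.

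**Theorem 2 (Lower bound).** Under Assumption 1 with $k=1$, every detector has $n\ge cn_{\rm int}$. Every non-interactive detector has $n\ge cn_{\rm non}$.

The hardest changes accelerate towards an unknown deadline $\theta$, with mass proportional to $1/(\theta-u+1)$ at time $u$. A message sent at time $s$ concerns only switches at times $u\le s$, and helps only with deadlines $\theta\ge s$. On this range the weights form a Hilbert matrix, whose norm is at most $\pi$. Normalising the weights costs a factor $\log T$, which is squared in the divergence.

The horizon need not be known, and false alarms can be controlled for all time.

**Corollary 3.** Under Assumption 1 with $k=1$ and $T=\infty$, there is an $\alpha$-LDP procedure that raises an alarm while $m_t=0$ with probability at most $\gamma$. It satisfies $\mathbb P(\hat t\le t)\ge1-\beta$ for every $t$ such that
$$m_t\ge C\,\frac{\log(2t)\sqrt{\log(1/\beta)}+\sqrt{\log(1/\gamma)}}{\alpha\sqrt n}.$$

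We also obtain a panel analogue of the regression problem of Berrett and Yu (2021), with their exponent $2+2d$.

**Corollary 4.** Under Assumption 1 with $k=1$, let each user also hold a covariate $X_i$, uniform on $[0,1]^d$. Suppose that the pairs $(X_i,Y_i)$ are independent and identically distributed, and that (1) protects the pair. Suppose that each $m_t(x)=\mathbb E(Y_{i,t}\mid X_i=x)$ is 1-Lipschitz for the maximum norm. Define $\Delta$ and $t_\kappa$ using $\|m_t\|_\infty$. Then Theorems 1 and 2 hold with $\kappa^{2+2d}$ in place of $\kappa^2$, and with constants depending only on $d$.

### 3.3 Optimal online tracking

Define
$$n'_{\rm int}=\frac{k\log^2(2T/k)}{\alpha^2\kappa^2}\log\frac{\min(T,k/\kappa)}{\beta},\qquad n'_{\rm non}=\frac{k\log^2(2T/k)}{\alpha^2\kappa^2}\log\frac T\beta.$$

**Theorem 5.** Under Assumption 1, a tracker exists if $n\ge Cn'_{\rm int}$. A non-interactive tracker exists if $n\ge Cn'_{\rm non}$.

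**Theorem 6 (Lower bound).** Under Assumption 1 with $\kappa\le1/6$, every tracker has $n\ge cn'_{\rm int}$. Every non-interactive tracker has $n\ge cn'_{\rm non}$.

Both rates contain the factor $k\log^2(2T/k)$, which no interaction can remove. They differ in the last logarithm. A non-interactive tracker pays for all $T$ time points. An interactive tracker pays only for the $O(k/\kappa)$ occasions on which the mean can move by $\kappa$.

## 4 Conclusions

When temporal dependence comes from following the same individuals, and their binary statuses switch a bounded number of times, the cost of local privacy can be determined up to constants. In contrast with the independent setting of Berrett and Yu (2021), interaction changes the rate.

We have not treated $\alpha>1$, approximate privacy or dependence between individuals. For $k>1$, a tracker detects any change of size $3\kappa$ in the mean, but we do not know whether detection alone is cheaper. The constants in Algorithm 1 have not been optimised for practical use.

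## A Proofs of main results

We use Hoeffding's inequality, with and without replacement, and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. We also use two standard facts (see Tsybakov, 2009, Chapter 2): for any event $A$,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(A)\log\frac1{\mathbb Q(A)}-\log2, \tag{2}$$
$$\mathbb P(A)+\mathbb Q(A^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}. \tag{3}$$

In all our mechanisms, a user who gives $g$ answers contributes a factor $2^{-g}\Lambda$ to the probability of a transcript, and only $\Lambda$ depends on her path. If she gives at most one biased answer, then $\Lambda\in[1-a,1+a]$. Since $(1+\alpha/3)/(1-\alpha/3)\le e^\alpha$, condition (1) then holds with $a=\alpha/3$.

### Proof of Theorem 1

Take $a=\alpha/3$. For the non-interactive claim, stop when the tree estimator reaches $\kappa/2$. By Lemma 7, its error is at most $\kappa/4$ at all times, except with probability $\min(\beta,\gamma)$.

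For the interactive claim, run the procedure of Lemma 10 on half of the users, with parameters $\kappa/2$ and $\beta/3$. If it signals at time $s$, ask the other half about $(0,s]$. Set $\hat t=s$ if their estimate is at least $\kappa/2048$. In all other cases set $\hat t=\infty$. Every user gives at most one biased answer.

**Step 1: false alarms.** The time $s$ is independent of the second half. Given $s$, their estimate differs from $m_s$ by $\kappa/2048$ or more with probability at most $2e^{-cn\alpha^2\kappa^2}\le\min(\gamma,\beta/3)$. Hence $\mathbb P(\hat t\le\Delta)\le\gamma$.

**Step 2: detection.** Suppose $t_\kappa\le T$. By the DKW inequality, the first half satisfies $\max_t|\mu((0,t])-m_t|\le\kappa/1024$, except with probability $\beta/3$. On this event and that of Lemma 10, there is a signal at some $s\le t_\kappa$ with $\mu((0,s])\ge\kappa/512$. Thus $m_s\ge\kappa/1024$. By Step 1, the signal is confirmed except with probability $\beta/3$. ∎

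### Proof of Theorem 2

Let $S=\lfloor\sqrt T\rfloor$, $W=\lceil S/2\rceil$ and $L=2W-1$. The horizon contains $S$ disjoint blocks of $L$ consecutive times.

In any such block, apply Lemma 11 with $\rho=\kappa$, with $P_u$ the point mass at $\tau=u$, and with $P=P_\infty$. Under $P$ nobody switches, and under $P^\theta$ we have $t_\kappa=\theta$. Since $H\ge c\log T$, the average over $\theta$ of $\mathrm{KL}(\mathbb P\|\mathbb P^\theta)$, for transcripts up to time $\theta$, is at most
$$K=Cn\alpha^2\kappa^2/\log^2T.$$
For non-interactive mechanisms the same holds for $\mathrm{KL}(\mathbb P^\theta\|\mathbb P)$.

**Step 1.** For every $\theta$, the event $\{\hat t>\theta\}$ has probability at least $1-\gamma$ under $\mathbb P$ and at most $\beta$ under $\mathbb P^\theta$. By (2), $K\ge\frac12\log(1/\beta)$.

**Step 2.** Let $P'$ put mass $\kappa$ on switching at time 1 and mass $1-\kappa$ on never switching. In the notation of Section B.2, the likelihood ratio of $\mathbb P$ to $\mathbb P'$ at time 1 is $\prod_i(1+U_i)$, where $1+U_i=Pq_i^1/P'q_i^1$.

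Here $\mathbb E'U_i=0$, $|U_i|\le\kappa(e^\alpha-1)$ and $1+U_i\ge e^{-1}$. By (8), $\mathrm{KL}(\mathbb P'\|\mathbb P)\le3n\alpha^2\kappa^2$. Applying (2) to $\{\hat t=1\}$ gives $3n\alpha^2\kappa^2\ge\frac12\log(1/\gamma)$. Together with Step 1, this proves the first claim.

**Step 3.** Suppose the mechanism is non-interactive. Choose a block in which $\hat t$ falls with $\mathbb P$-probability at most $\gamma/S$. Under $\mathbb P^\theta$, the alarm falls between the start of this block and $\theta$ with probability at least $1-\beta-\gamma$. By (2),
$$K\ge\tfrac12\log(S/\gamma)\ge c\log(T/\gamma).$$
Together with Step 1, this proves the second claim. ∎

### Proofs of Corollaries 3 and 4

For Corollary 3, let $J_e=2^e\lceil\{\log(1/\gamma)/\log(1/\beta)\}^{1/2}\rceil$ for $e\ge0$. Cut time into consecutive periods, with period $e$ ending at $2^{J_e}$. In period $e$, run the interactive detector of Theorem 1 with false alarm probability $\gamma2^{-e-1}$ and threshold
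$$\kappa_e=CJ_e\sqrt{\log(1/\beta)}/(\alpha\sqrt n).$$
Skip periods with $\kappa_e>1$, and treat users who switched in earlier periods as never switching.

Each user gives at most one biased answer overall, and the false alarm probabilities sum to at most $\gamma$. Suppose that $t$ lies in period $e$ and $m_t\ge2\kappa_e$. Since $\sum_{e'\le e}\kappa_{e'}<2\kappa_e$, some period $e'\le e$ has accumulated mass $\kappa_{e'}$ by time $t$. Its detector stops by then with probability at least $1-\beta$. The claim follows from $J_e\le\max(J_0,2\log_2t)$.

For Corollary 4, $\|m_t\|_\infty\ge\kappa$ implies $\int m_t\ge(\kappa/2)^{d+1}$. The upper bounds follow by ignoring the covariates.

For the lower bounds, put $f(x)=(\kappa-\|x\|_\infty)_+$ and $\rho=\int f\le\kappa^{d+1}$. Under $P$, let $X$ be uniform and $\tau=\infty$. Under $P_u$, let $X$ have density $f/\rho$ and $\tau=u$. Then $P^\theta$ has uniform covariates and regression functions $f(x)\sum_{u\le t}h_\theta(u)$. The proof of Theorem 2 applies with this $\rho$, taking $P'=P+\rho(P_1-P_\infty)$ in Step 2. ∎

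### Proof of Theorem 5

**Step 1: the non-interactive tracker.** Let $k_0\in\{k,k+1\}$ be odd. Following Duchi et al. (2018), each user draws signs $(b_1,\dots,b_{k_0})$ with probabilities
$$2^{-k_0}\Big\{1+\frac\alpha3\,\mathrm{sign}\Big(\sum_pb_p\Big)\Big\}.$$
Every marginal has density in $[1-\alpha/3,1+\alpha/3]$ relative to fair signs. Hence $\Lambda$ lies in this interval, and the tree estimator is $\alpha$-LDP.

For fair signs $\varepsilon_p$, Khintchine's inequality gives
$$\mathbb Eb_p=\frac{\alpha}{3k_0}\,\mathbb E\Big|\sum_p\varepsilon_p\Big|\ge\frac\alpha{6\sqrt k}.$$
By Lemma 7, $N\ge k$ time points can be tracked to accuracy $\kappa/2$, with failure probability $\beta/3$, using
$$Ck\log^2(2N/k)\log(N/\beta)/(\alpha\kappa)^2 \tag{4}$$
users. Taking $N=T$ proves the non-interactive claim. It also proves the interactive claim when $T\le k/\kappa$, so assume from now on that $T>k/\kappa$.

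**Step 2: choosing checkpoints.** Cut the horizon into at most $k$ periods of length at most $\lceil T/k\rceil$. Put $N=\lceil1026k/\kappa\rceil$ and $a=\alpha/(16\sqrt k)$.

The first half of the users performs up to $N$ successive *runs*. A run starting at time $s$ applies Lemma 10, with parameters $\kappa/4$ and $\beta/(3N)$, to the rest of the current period. In that run, $\tau_i$ is user $i$'s first switch after $s$. The run ends at its signal or at the end of the period. Its end is a *checkpoint*, and the next run starts there.

Each user keeps the product $\Lambda=\prod(1+ab)$ over her biased answers $b$. If $|\log\Lambda|>\alpha/4$ at the end of a run, she privately *retires* and uses $\tau_i=\infty$ in all later runs. This is a simple privacy filter in the spirit of Rogers et al. (2016). She gives at most one biased answer in each run, so $|\log\Lambda|\le\alpha/2$ throughout, and (1) holds.

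**Step 3: few users retire.** A user gives at most $k$ biased answers. We may draw them in advance as independent signs $b_1,\dots,b_k$ with mean $a$. Call her *lucky* if all partial sums of $\log(1+ab_p)$ lie in $[-\alpha/4,\alpha/4]$. A lucky user never retires.

Each summand has mean in $[0,a^2]$ and absolute value at most $1.1a$. By Kolmogorov's maximal inequality, she is lucky with probability at least $3/4$, independently of her path.

If $|m_t-m_s|>\kappa/2$, then a user is lucky and switches in $(s,t]$ with probability at least $3\kappa/8$. By Hoeffding's inequality, at least a proportion $\kappa/4$ of the first half do so, simultaneously for all such pairs $s<t$. The failure probability is at most $T^2e^{-cn\kappa^2}\le\beta/3$, because $k\log^2(2T/k)\ge c\log T$.

**Step 4: accuracy.** Given all paths and the transcript so far, the unused signs remain independent with mean $a$. Lemma 10 therefore applies conditionally to each run. All runs satisfy its conclusion except with probability $\beta/3$. Work on this event and that of Step 3.

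Each run that ends with a signal contains switches of at least a proportion $\kappa/1024$ of the first half. There are thus at most $1024k/\kappa+k<N$ runs, so they cover the horizon. Moreover, a run starting at $s$ ends no later than the first $t$ with $|m_t-m_s|>\kappa/2$. Hence $m_t$ is always within $\kappa/2$ of its value at the latest checkpoint, counting time 0 as a checkpoint.

The second half runs the estimator of Step 1 on the paths sampled at the checkpoints, of which there are at most $\min(N,T)$ after time 0. The checkpoints are independent of these users, and sampling does not add switches. By (4), all their estimates are accurate to $\kappa/2$, except with probability $\beta/3$. Output the estimate at the latest checkpoint, using zero at time 0. ∎

### Proof of Theorem 6

**Step 1: construction.** Let $k'=\lceil k/2\rceil$, $S=\lfloor\sqrt{T/k}\rfloor$, $W=\lceil S/2\rceil$, $L=2W-1$ and $\rho=3\kappa$. The number $H$ in Lemma 11 is at least $c\log(2T/k)$.

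Divide the horizon into $k'$ epochs of length at least $S^2$. In each epoch select $B\le S$ disjoint blocks of length $L$, giving $N=k'B$ blocks in all.

A user draws independent variables $\xi_1,\dots,\xi_{k'}$, where $\xi_e$ is a time in a block of epoch $e$, or $\infty$. During epoch $e$ her status is $\mathbb 1\{\xi_e\le t\}$. Her path has at most $2k'-1\le k$ switches.

A configuration $\omega$ labels each block as empty or gives it a deadline $\theta$. The law $p_e$ of $\xi_e$ puts mass $1/(4BL)$ on each time in each of its blocks. It adds $\rho h_\theta$ in each block with deadline $\theta$, and puts the remaining mass at $\infty$. We use only configurations with $p_e(\infty)\ge1/4$. Note that the law of the path up to any time does not depend on the labels of later blocks.

**Step 2: the total budget.** Fix $\omega$ and let $P$ be the resulting law. For epoch $e$, let $P_u=P(\cdot\mid\xi_e=u)$. Write $\ell^s_{i,e}(u)$ and $\delta^s_{i,e}(u)$ for the corresponding quantities in Section B.2, and $V_b$ for the quantity (9) in block $b$. The lower bounds on $p_e$ give
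$$\sum_{b\text{ in epoch }e}V_b\le8B\sum_i\sum_{s=1}^T\sum_up_e(u)\,\delta^s_{i,e}(u)^2,$$
where the sum over $u$ includes $\infty$. Martingale increments are orthogonal, so the right-hand side has expectation
$$8B\sum_i\mathbb E\sum_up_e(u)\{\ell^T_{i,e}(u)-1\}^2.$$

Hold the transcript fixed and regard $\Gamma_i=q_i^T(Y)/Pq_i^T$ as a function of $Y\sim P$. Then $\ell^T_{i,e}(\xi_e)=E_P(\Gamma_i\mid\xi_e)$. The $\xi_e$ are independent, so Bessel's inequality gives
$$\sum_e\sum_up_e(u)\{\ell^T_{i,e}(u)-1\}^2\le\mathrm{Var}_P(\Gamma_i)\le(e^\alpha-1)^2\le3\alpha^2.$$
Consequently, for every configuration,
$$\mathbb E\sum_bV_b\le24Bn\alpha^2. \tag{5}$$
Put $\bar K=960\rho^2n\alpha^2/(k'H^2)$.

**Step 3: interactive trackers.** Take $B=\min\{S,\lfloor1/(2\rho)\rfloor\}\ge1$. Draw the labels independently. Each block is empty with probability $1/2$, and otherwise has a uniform deadline.

Let $\mathcal G_b$ be generated by the labels and the transcript before block $b$. The label of $b$ is independent of $\mathcal G_b$. Define
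$$K_b=20\rho^2H^{-2}\,\mathbb E(V_b\mid\mathcal G_b,\ b\text{ empty})\le40\rho^2H^{-2}\,\mathbb E(V_b\mid\mathcal G_b).$$
By (5), $\mathbb E\sum_bK_b\le N\bar K$.

Say that the tracker *fails* at $t$ if $|\hat m_t-m_t|>\kappa$. Giving an empty block the deadline $\theta$ changes $m_\theta$ by $3\kappa$, so no output avoids failure in both cases. Apply (3), average over $\theta$, and use Lemma 11 and Jensen's inequality. This gives
$$\mathbb P(\text{failure in block }b\mid\mathcal G_b)\ge\tfrac14e^{-K_b}.$$
Summing over the block in which the first failure occurs,
$$\beta\ge\frac14\,\mathbb E\sum_b\mathbb 1\{\text{no failure before }b\}\,e^{-K_b}.$$

By Markov's inequality, with probability at least $1/2-\beta$ there is no failure and $\sum_bK_b\le2N\bar K$. On that event, Jensen's inequality gives $\sum_be^{-K_b}\ge Ne^{-2\bar K}$. Therefore $\beta\ge Ne^{-2\bar K}/9$, and so $\bar K\ge\frac18\log(N/\beta)$.

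Since $N\ge c\sqrt{\min(T,k/\kappa)}$ and $N/\beta\ge20$, the first claim follows.

**Step 4: non-interactive trackers.** Take $B=S$. Let $P$ have all blocks empty, with means $m_t^0$. Let $\sigma$ be the first time at which $|\hat m_t-m_t^0|>\kappa$.

The probabilities $\mathbb P(\sigma\in b)$ sum to at most $\beta$. By (5), some block satisfies both $\mathbb P(\sigma\in b)\le2\beta/N$ and $\mathbb EV_b\le48n\alpha^2/k'$.

Give this block alone a deadline $\theta$. Under $\mathbb P^\theta$, with probability at least $1-\beta$, the time $\sigma$ falls between the start of the block and $\theta$. Lemma 11 and (2) give
$$\bar K\ge(1-\beta)\log\frac N{2\beta}-\log2\ge c\log\frac T\beta,$$
where we used $N\ge c\sqrt T$ and $N/\beta\ge20$. ∎

## B Auxiliary lemmas

### B.1 The tree and the cascades

**Lemma 7.** For fixed paths with at most $k$ switches and sample means $\bar Y_t$, the tree estimator satisfies
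$$\mathbb P\Big(\max_{t\le N}|\hat m_t-\bar Y_t|>x\Big)\le2N\exp\Big(-\frac{na^2x^2}{2D^2}\Big).$$
For independent and identically distributed paths, the same holds with $m_t$ in place of $\bar Y_t$.

*Proof.* The variables $DA_{i,t}/a$ are independent across users, are bounded by $D/a$, and have conditional means $Y_{i,t}$. Apply Hoeffding's inequality and a union bound. ∎

The next lemma combines a rising sun argument with a dyadic stopping rule. Let $w_0,\dots,w_{J-1}\ge0$, put $w_l=0$ for $l\ge J$, and write $w(j,p)=\sum_{l=j}^{j+p-1}w_l$. Call a base $j$ and order $r$ *favourable* if
$$w(j,2^r)\ge4\eta_r\qquad\text{and}\qquad w(j,16^q)\ge4\eta_q\quad(r<q\le R). \tag{6}$$

**Lemma 8.** If $\sum_lw_l\ge\kappa$, then Algorithm 1 draws a favourable pair with probability at least $1-e^{-1/4}$.

*Proof.* Call a level $l<J$ *good* if $w(l,p)\ge8\eta p$ for all $1\le p\le J$.

Scan the levels upwards. On meeting a level $l$ that is not good, remove a stretch $[l,l+p)$ with $p\le J$ and $w(l,p)<8\eta p$, and continue from $l+p$. The removed stretches are disjoint and lie in $[0,2J)$, so their mass is at most $16\eta J$. They contain every level that is not good. Since $\kappa=32\eta J$, the good levels carry mass at least $16\eta J$.

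A *band of order $r$* is a set $[j,j+2^r)\subseteq[0,J)$, where $j$ is a multiple of $2^r$. Call it *heavy* if its good levels carry mass at least $4\eta_r$. A heavy band contains a good level. Hence, for $r<q\le R$,
$$w(j,16^q)\ge8\eta(16^q-2^r)\ge4\eta_q,$$
so $(j,r)$ is favourable.

Let $\nu_r$ be the number of heavy bands of order $r$. We claim that $\sum_r\nu_r16^r\ge J/4$. This is immediate if $\nu_R\ge1$.

Otherwise, note that every good level is itself a heavy band of order 0. It therefore lies in a heavy band of some order $r<R$ whose parent, of order $r+1$, is not heavy. These parents cover the good levels, so $16\eta J\le\sum_{r<R}\nu_r\cdot4\eta_{r+1}$. This proves the claim.

The probability of drawing no heavy band is
$$\prod_r(1-\nu_r2^r/J)^{8^r}\le\exp\Big(-\sum_r\nu_r16^r/J\Big)\le e^{-1/4}.\qquad∎$$

**Lemma 9.** Algorithm 1 can be run whenever $n\ge CJ^2/(a\kappa)^2$. For any fixed switching times:

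(i) if $\mu((0,t^*])\ge\kappa$ for some $t^*\le T$, it signals by time $t^*$ with probability at least $1/10$;

(ii) it signals at a time $s$ with $\mu((0,s])<\kappa/64$ with probability at most $e^{-4J}$.

*Proof.* **Step 1: panel size.** Rounding up at most doubles each group size. The number of users needed is therefore at most
$$\frac{2C_1}{a^2\eta^2}\sum_r8^r\Big(\frac{2^r8^r}{256^r}+\sum_{q\ge r}16^{-q}\Big)\le\frac{10C_1}{a^2\eta^2}.$$

**Step 2: accurate estimates.** No group is asked about the same interval twice. We may therefore draw in advance each group's answers to every interval, so that $\hat\mu_G(I)$ is defined whether or not the question is asked. Hoeffding's inequality, applied to the choice of $G$ and then to the answers, gives
$$\mathbb P\{|\hat\mu_G(I)-\mu(I)|>x\}\le4e^{-|G|a^2x^2/8}. \tag{7}$$

Fix a cascade with base $j$ and order $r$, and a time $t$ in a cell of its screen.

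Call the screen *accurate* if all its estimates within that cell have error at most $\eta_r/(4\cdot2^r)$. There are at most $2^{2^r+1}$ such estimates.

Call gate $q$ *accurate* if its estimate has error at most $\eta_q/96$ for every interval whose end points are multiples of $2^j$ and which lies in the cell of level $j+16^{q+1}$ containing $t$. There are at most $4^{16^{q+1}}$ such intervals.

By (7), for $C_1$ large enough, the screen is inaccurate with probability at most $1/4$. Gate $q$ is inaccurate with probability at most $\exp(-5\cdot16^q)$. All stages are thus accurate with probability at least $1/2$.

**Step 3: every firing reflects new mass.** Within the cell to which its accuracy refers, an accurate stage fires only when the mass since its marker is at least half its threshold. For the screen, this holds because $F(s)-F(\text{marker})$ has error at most $\eta_r/2$. For gate $q$, the sum involves at most 48 disjoint intervals after the marker, and so has error at most $\eta_q/2$. This is true whatever the triggers are.

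For gate $R$, the cell in question contains the whole horizon, and $\eta_R/2=\kappa/64$. There are at most $J$ cascades and $Je^{-5J}\le e^{-4J}$. This proves (ii).

**Step 4: a favourable cascade signals.** Let $c_l$ be $t^*$ rounded down to a multiple of $2^l$, and put $w_l=\mu((c_{l+1},c_l])$. Then $\sum_lw_l\ge\kappa$ and $w(j,p)=\mu((c_{j+p},c_j])$.

Condition on the bases, suppose that some cascade has a favourable pair $(j,r)$, and let $t=c_j$. Assume that all its stages are accurate. By (6), $t$ lies inside a cell of every stage. Moreover, the mass between the left end of that cell and $t$ is at least four times the threshold of the stage.

The *backlog* of a stage is the mass between its marker and $t$, once time $t$ has been processed. The screen is evaluated at $t$, so its backlog is at most $3\eta_r/2$. This is less than $4\eta_r$, so it has fired in its current cell.

Consider gate $q$, and suppose that the preceding stage has fired in its own current cell and has backlog $y$. By Step 3, every interval that gate $q$ asks about in its current cell has mass at least $\eta_q/32$. Any 48 of these have total mass at least $3\eta_q/2$, and so force a firing. The gate therefore never discards an estimate in this cell.

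It follows that, after the last trigger up to $t$, the mass between the gate's marker and that trigger is at most $3\eta_q/2$. Its backlog is thus at most $y+3\eta_q/2$. By induction, the backlog of gate $q$ is at most
$$\frac32\Big(\eta_r+\sum_{p=r}^q\eta_p\Big)<4\eta_q.$$
Hence gate $q$ has also fired in its current cell. In particular, gate $R$ has fired by time $t\le t^*$.

By Lemma 8 and Step 2, this happens with probability at least $(1-e^{-1/4})/2>1/10$. ∎

**Lemma 10.** Let $T\ge1$, $\kappa\in(0,1]$, $\beta\in(0,1/2]$ and $n\ge C\log^2(2T)\log(1/\beta)/(a\kappa)^2$. There is a procedure in which each user gives at most one biased answer and which, for any fixed switching times, has the following two properties with probability at least $1-\beta$:

- it signals no later than the first $t$ with $\mu((0,t])\ge\kappa$;
- it does not signal while $\mu((0,t])<\kappa/256$.

*Proof.* If $\log(1/\beta)>J$, signal when the tree estimator with $k=1$ reaches $\kappa/2$. Lemma 7 with $x=\kappa/4$ gives the claim.

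Otherwise let $M=\lceil10\log(2/\beta)\rceil\le11J$. Draw $M$ disjoint random subpanels of size $\lfloor n/M\rfloor$. Run Algorithm 1 on each with parameter $\kappa/2$, and signal when any copy does.

Except with probability $2MT\exp\{-2\lfloor n/M\rfloor(\kappa/256)^2\}\le\beta/4$, every subpanel's empirical distribution function is uniformly within $\kappa/256$ of the panel's. Given such subpanels, the copies are independent. By Lemma 9, they are all late with probability at most $0.9^M\le\beta/2$. One of them is early with probability at most $Me^{-4J}\le e^{-J}/4\le\beta/4$. ∎

### B.2 Information in an online transcript

Fix any $\alpha$-LDP mechanism. For a transcript up to time $s$, let $q_i^s(y)$ be the probability that user $i$, holding data $y$, would send her recorded messages when shown the recorded history. The probability of the transcript is the probability of the seed multiplied by $\prod_iq_i^s(y_i)$.

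The factor $q_i^s(y)$ depends only on the part of $y$ available at time $s$. By (1), the same transcripts are possible under all data sets, and on them $q_i^s(y)\le e^\alpha q_i^s(y')$.

Write $Pq=\int q\,dP$, and let $\mathbb P$ be the law of the transcript when all users have law $P$. For any other law $P'$ on admissible data, $P'q_i^s/Pq_i^s$ is the likelihood ratio obtained by changing the law of user $i$ alone. It is therefore a $\mathbb P$-martingale with mean one, taking values in $[e^{-\alpha},e^\alpha]$. We will use
$$-\log(1+x)\le-x+x^2\qquad(x\ge e^{-1}-1). \tag{8}$$

Consider a block of $L=2W-1$ consecutive times, relabelled $1,\dots,L$. Let $H=\sum_{p=1}^W1/p$. For each deadline $\theta\in\{W,\dots,L\}$, define the probability vector
$$h_\theta(u)=\frac{\mathbb 1\{\theta-W<u\le\theta\}}{H(\theta-u+1)}.$$

Let $P$ and $P_1,\dots,P_L,P_\infty$ be laws on admissible data. Assume that the data available before time $u$ have the same law under $P_u$ and $P_\infty$. Assume also that each
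$$P^\theta=P+\rho\sum_uh_\theta(u)(P_u-P_\infty)$$
is a probability law, and let $\mathbb P^\theta$ be the corresponding law of the transcript. Put $\ell_i^s(u)=P_uq_i^s/Pq_i^s$ and $\delta_i^s(u)=\ell_i^s(u)-\ell_i^{s-1}(u)$, and define
$$V=\frac1L\sum_{i=1}^n\sum_{s=1}^L\sum_{u=1}^L\{\delta_i^s(u)-\delta_i^s(\infty)\}^2. \tag{9}$$

**Lemma 11.** Let expectations be taken under $\mathbb P$, and let each divergence refer to the transcript up to time $\theta$. Then $\mathbb EV\le3n\alpha^2$. For every possible transcript $z$ before the block,
$$\frac1W\sum_\theta\mathrm{KL}\{\mathbb P(\cdot\mid z)\,\|\,\mathbb P^\theta(\cdot\mid z)\}\le\frac{20\rho^2}{H^2}\,\mathbb E(V\mid z).$$
The same bound holds without conditioning on $z$. For non-interactive mechanisms, the unconditional bound also holds with $\mathbb P$ and $\mathbb P^\theta$ exchanged.

*Proof.* The martingale $\ell_i^s(u)-\ell_i^s(\infty)$ vanishes for $s<u$ and is bounded in absolute value by $e^\alpha-1$. Its squared increments have total expectation at most $(e^\alpha-1)^2\le3\alpha^2$. This proves the first claim.

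The transcript before the block has the same law under $\mathbb P$ and $\mathbb P^\theta$. At time $\theta$ the likelihood ratio is $\prod_i(1+U_i^\theta)$, where
$$U_i^\theta=\rho\sum_{s\le\theta}\sum_{u\le s}h_\theta(u)g_i^s(u),\qquad g_i^s(u)=\delta_i^s(u)-\delta_i^s(\infty).$$
We have $1+U_i^\theta\ge e^{-\alpha}$ and $\mathbb E(U_i^\theta\mid z)=0$. By (8) and the orthogonality of martingale increments, the conditional divergence is at most
$$\sum_i\mathbb E\{(U_i^\theta)^2\mid z\}=\rho^2\sum_i\sum_{s\le\theta}\mathbb E\Big[\Big\{\sum_{u\le s}h_\theta(u)g_i^s(u)\Big\}^2\ \Big|\ z\Big].$$

For $u\le s\le\theta$,
$$0\le h_\theta(u)\le\frac1{H\{(\theta-s)+(s-u)+1\}}.$$
Hilbert's inequality states that the matrix $\{1/(p+p'+1)\}_{p,p'\ge0}$ has operator norm $\pi$ on $\ell_2$ (Hardy et al., 1952, Chapter IX). For each $i$ and $s$, it gives
$$\sum_{\theta\ge s}\Big\{\sum_{u\le s}h_\theta(u)g_i^s(u)\Big\}^2\le\frac{\pi^2}{H^2}\sum_ug_i^s(u)^2.$$
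Sum over $i$ and $s$, divide by $W$, and use $\pi^2L/W\le20$. This proves the conditional bound, and averaging over $z$ gives the unconditional one.

For a non-interactive mechanism, the users' messages are independent given the seed, and $U_i^\theta$ depends only on the seed and user $i$'s messages. Hence
$$\mathrm{KL}(\mathbb P^\theta\|\mathbb P)=\sum_i\mathbb E\{(1+U_i^\theta)\log(1+U_i^\theta)\}\le\sum_i\mathbb E(U_i^\theta)^2,$$
and the same estimate applies. ∎

## References

Aamand, A., Boninsegna, F., Gentle, A., Imola, J. and Pagh, R. (2025). Lightweight protocols for distributed private quantile estimation. arXiv:2502.02990.

Bairaktari, K., Dahl, M. E. and Larsen, K. G. (2026). The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.

Berrett, T. and Yu, Y. (2021). Locally private online change point detection. *NeurIPS*. arXiv:2105.10675.

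Chan, T.-H. H., Shi, E. and Song, D. (2011). Private and continual release of statistics. *ACM Transactions on Information and System Security*, 14.

Cohen, E., Lyu, X., Nelson, J., Sarlós, T. and Stemmer, U. (2024). Lower bounds for differential privacy under continual observation and online threshold queries. arXiv:2403.00028.

Duchi, J. C., Jordan, M. I. and Wainwright, M. J. (2018). Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, 113.

Duchi, J. C. and Rogers, R. (2019). Lower bounds for locally private estimation via communication complexity. *COLT*.

Dwork, C., Naor, M., Pitassi, T. and Rothblum, G. N. (2010). Differential privacy under continual observation. *STOC*.

Dwork, C., Naor, M., Reingold, O. and Rothblum, G. N. (2015). Pure differential privacy for rectangle queries via private partitions. *ASIACRYPT*.

Edmonds, A., Nikolov, A. and Ullman, J. (2020). The power of factorization mechanisms in local and central differential privacy. *STOC*.

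Erlingsson, Ú., Feldman, V., Mironov, I., Raghunathan, A., Talwar, K. and Thakurta, A. (2019). Amplification by shuffling: from local to central differential privacy via anonymity. *SODA*.

Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd edn. Cambridge University Press.

Harrison, C. and Leeman, E. (2026). Tight lower bounds for differentially private continual counting. arXiv:2609.17650.

Joseph, M., Mao, J., Neel, S. and Roth, A. (2019). The role of interactivity in local differential privacy. *FOCS*.

Joseph, M., Roth, A., Ullman, J. and Waggoner, B. (2018). Local differential privacy for evolving data. *NeurIPS*.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34.

Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Transactions on Information Theory*, 44.

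Ohrimenko, O., Wirth, A. and Wu, H. (2022). Randomize the future: asymptotically optimal locally private frequency estimation protocol for longitudinal data. *PODS*. arXiv:2112.12279.

Rogers, R., Roth, A., Ullman, J. and Vadhan, S. (2016). Privacy odometers and filters: pay-as-you-go composition. *NeurIPS*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhou, M., Wang, T., Chan, T.-H. H., Fanti, G. and Shi, E. (2022). Locally differentially private sparse vector aggregation. *IEEE Symposium on Security and Privacy*.
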